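# On the Undecidability of Convergence to Optimality for Affine Scaling with Stepsize Ratio Above 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tseng and Luo showed that the iterates of the affine-scaling algorithm converge, eventually at a linear rate, even on degenerate linear programs. They asked whether the limit is optimal when the steps are long, and how many iterations can pass before the linear rate sets in. We show that for long steps neither question has a computable answer. Fix any rational $\beta\in(2/3,1)$. Let each step, taken in exact arithmetic, either go the fraction $\beta$ of the way to the boundary or have scaled $L_\infty$-length $\beta$. We construct one degenerate linear program, with rational data, a bounded feasible set and a unique optimal solution, together with a computable sequence of rational starting points. From the $N$-th point the algorithm converges to the optimal solution if a universal machine halts on input $N$, and to a fixed non-optimal vertex otherwise. Hence it is undecidable whether the algorithm solves this problem from a given start, and the number of iterations it needs when it does succeed has no computable bound. For the first stepsize the threshold $2/3$ is sharp, by a theorem of Tsuchiya and Muramatsu.

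KEY WORDS: Linear program, affine-scaling, degeneracy, undecidability.

## 1. Introduction

The affine-scaling algorithm of Dikin [Dik67], found again in [Bar86] and [VMF86], is the simplest interior point method for linear programming. In implementations, each step goes a fixed fraction $\beta$ of the way to the boundary, typically 0.95 or 0.99. Tseng and Luo [TsL89] proved, with no non-degeneracy assumption, that the iterates converge for every $\beta<1$, and that from some iteration $\bar k$ onward the costs converge linearly with ratio $1-\beta/\sqrt n$, where $n$ is the number of variables. For steps of scaled length $\beta$ in an $L_p$-norm, they proved that the limit is optimal when $\beta$ is small. They left open the optimality of the limit for large $\beta$, and also the size of $\bar k$, which comes from a compactness argument.

Tsuchiya and Muramatsu [TsM95] later proved optimality for all fractions $\beta\le 2/3$. Beyond $2/3$ the dual estimates can oscillate [HaV93], and for larger fractions they can be chaotic [CaB00]. Mascarenhas [Mas97] found a problem on which the limit is not optimal for $\beta=0.999$, and Terlaky and Tsuchiya [TeT99] extended this to all $\beta$ above about 0.91. On the question of speed, the trajectories of Megiddo and Shub [MeS89] point to an exponential worst case. These results leave room for the hope that the bad instances can be recognized, and that on the others the number of iterations is at worst exponential.

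We show that both hopes fail for every rational $\beta\in(2/3,1)$, for the usual long step and for the $L_\infty$ step of [TsL89]. On one fixed degenerate linear program, the algorithm in exact arithmetic carries out a universal computation while it approaches a non-optimal vertex, and it leaves that vertex if and only if the computation halts (Theorem 3). Optimality of the limit is therefore undecidable, and no computable function of the input bounds $\bar k$ (Corollaries 1 and 2). For comparison, the path of the simplex method can encode NP-hard and PSPACE-complete problems [DiS19], [FeS15], but that method is finite. Turing completeness is known for the continuous time replicator dynamics [AFP22].

The proof starts from the oscillation observed in [HaV93] (see also [BFGR14]). We use it to move constraints of small weight along any prescribed periodic course, and we show that moving constraints can make the remaining variables follow an arbitrary smooth map approximately. A counter machine that tolerates the error, together with an exact adjustment of finitely many rates, then gives a simulation valid for all time. Three devices are borrowed. Counters are stored in quantities that change at constant speeds, as in the theory of hybrid systems [AMP95], [HKPV98]. Sign symmetries protect invariant subspaces, as for robust heteroclinic cycles [GuH88]. The density argument in Section 4 is that of [LLPS93].

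## 2. Algorithm Description

We consider the problem

$$\text{Minimize } c^Tx\quad\text{subject to } Ax=b,\ x\ge0, \tag{P}$$

in $n$ variables. We write $e$ for a vector of ones, $e_i$ for a unit vector, and $\|\cdot\|$ for the $L_\infty$-norm.

**Assumption A.** (P) has a strictly positive feasible point, and its cost is bounded below and not constant on the feasible set.

At a feasible $x^k>0$, let $X^k=\mathrm{diag}(x^k)$ and let $d^k$ solve

$$\text{Minimize } c^Td\quad\text{subject to } Ad=0,\ \|(X^k)^{-1}d\|_2\le1. \tag{2.1}$$

We study the step of [VMF86] and the $L_\infty$ step of [TsL89]:

$$x^{k+1}=x^k+\beta d^k/\max_j\{-d_j^k/x_j^k\}, \tag{2.2}$$

$$x^{k+1}=x^k+\beta d^k/\max_j|d_j^k/x_j^k|. \tag{2.3}$$

The length of $d^k$ cancels, so the iterates are rational and computable when the data, $\beta$ and $x^0$ are rational. We use the following facts from [TsL89, Corollary 1, Theorem 2 and Lemma 4].

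**Lemma 1.** Under Assumption A, for $\beta\in(0,1)$ and either step, $\{x^k\}$ has a limit $x^\infty$. The cost is constant on the smallest face containing $x^\infty$, and there is a $\bar k$ such that

$$c^T(x^{k+1}-x^\infty)\le(1-\beta/\sqrt n)\,c^T(x^k-x^\infty)\qquad\forall k\ge\bar k. \tag{2.4}$$

(For the assertion about the face, Lemma 4 of [TsL89] gives reduced cost vectors $r^k$ with $X^kr^k\to0$. If $Ad=0$ and $d$ vanishes wherever $x^\infty$ does, then $c^Td=(r^k)^Td\to0$.)

Our problems will be built in a weighted inequality form. We minimize $c^T\xi$ subject to affine constraints $x_j(\xi)\ge0$, whose gradients $\alpha_j$ span the space and which carry weights $w_j>0$. A *step of size* $\lambda$ takes $\xi$ to $\xi^+=\xi+\Delta$, where

$$H(\xi)\Delta=-\lambda c,\qquad H(\xi)=\sum_j w_j\frac{\alpha_j\alpha_j^T}{x_j(\xi)^2}. \tag{2.5}$$

If all data are rational, we may scale the weights to integers, list the $j$-th constraint $w_j$ times, and take the slacks as variables. This gives a rational problem of the form (P). On it, the algorithm is (2.5) with $\lambda$ chosen so that $\beta$ equals the largest relative decrease of a slack, for (2.2), or the largest relative change, for (2.3). We call a step *gentle* if the slacks are positive and each changes by less than the fraction $\beta$.

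From now on $\beta\in(2/3,1)$ is rational. For $3<R<3.4$, the logistic map $s\mapsto Rs(1-s)$ has the cycle

$$\pi_\pm=\frac{R+1\pm\sqrt{(R-3)(R+1)}}{2R},$$

with multiplier $4+2R-R^2\in(-1,1)$. Since $\pi_\pm\to2/3$ as $R\downarrow3$, we can fix a rational $R$ in this range with $\pi_+<\beta$. Put $\rho=R^2$, so that $9<\rho<12$.

A *system* is a weighted problem whose constraints are homogeneous. Given stepsizes $\lambda_0,\dots,\lambda_{L-1}$, its *return map* sends $\xi$ to $\rho$ times the point reached after these $L$ steps. A prime will denote the image under a return map. Dividing $\xi$ by a positive number and multiplying $\lambda$ by the same number divides $\xi^+$ by it. Thus, if $\lambda_{k+L}=\rho\lambda_k$, the point reached after $m$ periods is $\rho^{-m}$ times the $m$-th iterate of the return map.

Section 3 constructs periodic orbits, Section 4 shows how moving constraints steer other variables, and Section 5 describes the counter machine. Section 6 proves the main theorem, Section 7 draws its consequences, and Section 8 discusses its scope.

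## 3. Periodic Orbits

Some of our systems have four distinguished variables $z=(z_0,\dots,z_3)$. Let $\Gamma$ be the group of the 16 sign changes of these variables. A system is *symmetric* if $\Gamma$ permutes its weighted constraints and its cost does not involve $z$. Its steps then commute with $\Gamma$.

Write the constraints of such a system as $\alpha_j^T\xi+b_j^Tz\ge0$. A step takes $(\xi,0)$ to some $(\xi^+,0)$, and its derivative multiplies the $z_i$-direction by some number $\mu_i$. By (2.5), and by differentiating its $z_i$-row with respect to $z_i$, these quantities are determined by

$$\sum_jw_j\,\alpha_j\frac{\alpha_j^T(\xi^+-\xi)}{(\alpha_j^T\xi)^2}=-\lambda c, \tag{3.1}$$

$$\sum_jw_j\,b_{ji}^2\left[\frac{\mu_i-1}{(\alpha_j^T\xi)^2}-\frac{2\alpha_j^T(\xi^+-\xi)}{(\alpha_j^T\xi)^3}\right]=0,\qquad i=0,\dots,3. \tag{3.2}$$

We call $(\xi,\xi^+,\mu,\lambda)$ a *record*, and say that the system *obeys* it. If there are no variables $z$, we omit $\mu$ and (3.2).

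For a finite list of records, (3.1)–(3.2) are linear equations in the weights, with one *column* for each constraint. Scaling a constraint or applying $\Gamma$ to it does not change its column. The list is *separated* if its points $\xi$ are pairwise linearly independent and, in each record, $\xi$ and $\xi^+$ are linearly independent.

**Lemma 2.**

(a) For a separated list, consider any nonempty open set of constraints that are positive at the recorded points. Their columns span the whole space.

(b) Suppose a system obeys a list and its columns span the whole space. If the records, constraints and cost are replaced by sufficiently close rational ones, preserving symmetry, then some positive rational weights make the new system obey the new list. These can be taken to approach the old weights as the changes tend to zero. We may then also append finitely many rational constraints, positive at the recorded points and preserving symmetry, at the price of an arbitrarily small further change in the weights.

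**Proof:** (a) Index the records by $r$ and put $\Delta_r=\xi_r^+-\xi_r$. A linear functional vanishing on all these columns gives vectors $\eta_r$ and numbers $\zeta_{ri}$ such that

$$\sum_r\frac{(\alpha^T\eta_r)(\alpha^T\Delta_r)}{(\alpha^T\xi_r)^2}+\sum_ib_i^2\sum_r\zeta_{ri}\left[\frac{\mu_{ri}-1}{(\alpha^T\xi_r)^2}-\frac{2\alpha^T\Delta_r}{(\alpha^T\xi_r)^3}\right]=0$$

on an open set of $(\alpha,b)$, hence identically. Set $b=0$. Only the $r$-th term can have a pole along $\alpha^T\xi_r=0$, so $(\alpha^T\xi_r)^2$ divides $(\alpha^T\eta_r)(\alpha^T\Delta_r)$. As $\Delta_r$ is not a multiple of $\xi_r$, this forces $\eta_r=0$. Likewise, the coefficient of $b_i^2$ has a triple pole along $\alpha^T\xi_r=0$ unless $\zeta_{ri}=0$.

(b) The new equations are rational and have full row rank, with a uniformly bounded rational right inverse. Take rational weights close to the old ones, remove the small residual with this inverse, and average over $\Gamma$. Appended constraints are given small positive rational weights, and the residual they cause is removed in the same way. Q.E.D.

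The next result provides a stable system $\mathcal G$, which will move the constraints, and a system $\mathcal C$, which will dictate the stepsizes.

**Theorem 1.** For every sufficiently large $L$ there are positive rational stepsizes $\lambda_0,\dots,\lambda_{L-1}$, linearly independent rational points $g^0,\dots,g^{L-1}\in\mathbb R^L$, and rational systems $\mathcal G$ and $\mathcal C$ on $\mathbb R^L$ with the following properties. Both systems have cost $e^Tg$ and include the constraints $g\ge0$. In both, the steps lead through $g^0,g^1,\dots,g^L=g^0/\rho$. Moreover:

(a) In $\mathcal G$ these steps are gentle, and the derivative of the return map at $g^0$ has $L_2$-norm less than 1.

(b) In $\mathcal C$, at each of these steps, some slack decreases by exactly the fraction $\beta$ and none changes by a larger fraction.

**Proof:** Begin with the constraints $g\ge0$ and unit weights, so that $g_j^+=g_j(1-\lambda g_j)$. Use the stepsizes $\epsilon,\dots,\epsilon,1,R$. When $\epsilon=0$, the return map applies the logistic map twice to each coordinate. It fixes $(\pi_+,\pi_-,\dots,\pi_-)$, its derivative there is $(4+2R-R^2)I$, and the steps are gentle because $\pi_\pm<\beta$.

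For small rational $\epsilon>0$, the implicit function theorem gives a nearby fixed point satisfying (a). Along its orbit, $g_1^k/g_2^k$ is greater than 1 and strictly decreasing for $k\le L-2$, and is less than 1 for $k=L-1$. So the $L$ records are separated.

By Lemma 2(a), choose finitely many constraints with spanning columns, so close to $e^Tg\ge0$ that their slacks also change gently. Append them with small weights. The orbit moves slightly, and both (a) and the spanning property persist. Now replace $g^0,\dots,g^{L-1}$ by nearby linearly independent rational points, set $g^L=g^0/\rho$, and apply Lemma 2(b). This gives $\mathcal G$.

For large $L$, the number $1/(\rho(1-\beta))$ is a product of $L-1$ rational factors in $(1-\beta,1+\beta)$. By linear independence, for each $k$ there is then a rational linear form, positive on the orbit, that is multiplied by $1-\beta$ at step $k$ and by these factors at the other steps. Appending these $L$ constraints to $\mathcal G$ by Lemma 2(b) gives $\mathcal C$. Q.E.D.

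## 4. Steering by Moving Constraints

A *script* for a vector $y$ is a finite family of constraints $\ell_j+a_j^Ty\ge0$, with spanning gradients $a_j$ and weights $w_j>0$, whose *offsets* $\ell_j$ run through prescribed finite sequences $\ell_j^0,\ell_j^1,\dots$ of a common length. Its $k$-th step takes $y$ to $y+\Delta$, where

$$\sum_jw_j\,a_j\,\frac{\ell_j^{k+1}-\ell_j^k+a_j^T\Delta}{(\ell_j^k+a_j^Ty)^2}=0. \tag{4.1}$$

This is how variables of zero cost respond, under (2.5), to a given motion of the other variables. Symmetry, gentleness and the return map are defined as for systems.

Let $P(p,z)$ be a smooth $\Gamma$-invariant function with values in the space of $p$. Let $V(p,t)\in\mathbb R^4$ be smooth, where the parameter $t$ will range over a unit cube. Put $y=(p,z,u)$, where $u$ consists of $\dim t+\dim p+4$ scratch variables, and define

$$\Phi_t(y)=\Big(P(p,z),\ \big(2^{-V_i(p,t)}z_i\big)_{i=0}^3,\ 0\Big).$$

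**Theorem 2.** Given a compact box $Y$ and a tolerance, there is a symmetric script, depending on $t$ continuously and only through its offsets, such that for every $t$:

(a) its steps are gentle from every starting point in $Y$;

(b) its final offsets are $1/\rho$ times its initial offsets;

(c) its return map is within the tolerance of $\Phi_t$ in $C^1(Y)$.

**Proof:** Let $\phi(s)=(2+s)^{-2}-(3+s)^{-2}$. For a vector $a$ and a positive diagonal matrix $M$, consider

$$\dot y=-\frac1{16}M\sum_{\gamma\in\Gamma}\phi\big((\gamma a)^Ty\big)\,\gamma a. \tag{4.2}$$

We use this flow only along trajectories on which $|(\gamma a)^Ty|<1/4$ for all $\gamma$. Call a map *elementary* if it is linear and diagonal, or is the time-one map of (4.2) with $M=I$. Conjugating by $M^{1/2}$ shows that the time-one map for general $M$ is a composition of elementary maps.

*First, we show that scripts approximate compositions of elementary maps.* Let $K$ be a large integer. For each coordinate introduce two *walls* $Kb_i\pm y_i\ge0$ of weight $K^2/2$, with $b_i=1$ at rest. For each flow in the composition introduce 16 *pistons* $\ell+(\gamma a)^Ty\ge0$ of weight $1/(16K)$. At rest their common offset $\ell$ is an integer, independent of $K$ and large compared with all values of $|(\gamma a)^Ty|$ that arise in the composition.

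The walls contribute

$$\frac{(b_i^2+y_i^2/K^2)\Delta_i-2b_iy_i(b_i^+-b_i)}{(b_i^2-y_i^2/K^2)^2}$$

to the $i$-th row of (4.1), and the pistons contribute terms with coefficients $O(1/K)$. So, in the limit $K\to\infty$, multiplying $b_i$ by $r$ multiplies $y_i$ by $2r-1$. This step is gentle for large $K$ if $|r-1|\le2/3$.

The successive ratios $r,r^{-1/2},r^{-1/2}$ return a wall to rest and multiply $y_i$ by $(2r-1)(2r^{-1/2}-1)^2$. This factor increases strictly from 0 to 1 as $r$ goes from $1/2$ to 1. The ratios $3/8,4/3,4/3,3/2$ also return the wall to rest, and multiply $y_i$ by $-25/18$. Combining these cycles gives every diagonal map. For entries in $[0,1]$ the offsets depend continuously on the entries.

To produce a flow, lower the offset of its pistons to 2 in unit steps, repeat the motion $2\to3\to2$ a total of $K$ times, and return to rest in unit steps. These steps are gentle for large $K$, since $(3+s)/(2+s)\le11/7$ for $|s|\le1/4$. By (4.1), one oscillation is an Euler step of length $1/K$ for (4.2), up to an error $O(K^{-2})$ in $C^1$. The lowering and raising involve a fixed number of steps, each tending to the identity. Hence the resulting map converges in $C^1$ to the time-one map.

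To obtain (b), end with four steps that each multiply all offsets by $r=\rho^{-1/4}\in(1/2,1)$. In the limit they multiply $y$ by $(2r-1)^4$. We compensate by including the scalar map $1/(\rho(2r-1)^4)$ in the composition beforehand.

*Second, we show that such compositions approximate $\Phi_t$.* Call a map *attainable* if, on every ball, it is a $C^1$ limit of compositions of elementary maps. Compositions of attainable maps are attainable. Let $y_l$ be a coordinate outside $z$.

We claim that the shear $y_l\mapsto y_l+f(y)$ is attainable whenever $f$ is smooth, $\Gamma$-invariant and independent of $y_l$. Fix a ball, a sufficiently short vector $a$ with $a_l=0$, and a number $s\ne0$. In (4.2) use the vector $a+\theta e_l$, take $M_{ll}=-s/\theta>0$, and let the other diagonal entries be $|\theta|$. As $\theta\to0$ the field tends in $C^1$ to $s\phi_a(y)e_l$, where

$$\phi_a(y)=\frac1{16}\sum_\gamma\phi\big((\gamma a)^Ty\big).$$

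By composition, we can therefore approximate the shear by any linear combination of the $\phi_a$. Taking difference quotients in $a$ at $a=0$ produces every $\Gamma$-invariant monomial not involving $y_l$, because

$$\phi^{(j)}(0)=(-1)^j(j+1)!\,(2^{-j-2}-3^{-j-2})\ne0\qquad\forall j.$$

Polynomial approximation in $C^1$ proves the claim.

The map $z_i\mapsto\exp(y_l)z_i$ is attainable too. In (4.2) take $a^Ty=by_l+\theta z_i$ with $b$ small. Let the entry of $M$ for $z_i$ be $s/\theta^2$, with $s>0$, and let the others be $\theta$. As $\theta\downarrow0$, the time-one map tends to $z_i\mapsto\exp(-s\phi^{(1)}(by_l))z_i$. Multiply $z_i$ by the constant $\exp(s\phi^{(1)}(0))$, put $b=-1/(s\phi^{(2)}(0))$, and let $s\to\infty$.

Finally, write $u=(\tilde t,\tilde p,\tilde u)$. The map $\Phi_t$ is the following composition.

1. Set $u$ to zero, add 1 to each coordinate of $\tilde t$, and multiply these coordinates by those of $t$.
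2. Add $P(p,z)$ to $\tilde p$ and $-V(p,\tilde t)\ln2$ to $\tilde u$.
3. Multiply each $z_i$ by $\exp(\tilde u_i)$.
4. Set $p$ to zero, add $\tilde p$ to $p$, and set $u$ to zero.

The parameter enters through one diagonal map with entries in $[0,1]$. All the approximations are therefore uniform in $t$. Q.E.D.

## 5. A Counter Machine that Tolerates Errors

By Minsky's theorem [Min67, Chap. 14], there is a program for two counters $N_1,N_2$ such that

$$\mathcal H=\{N\ge0\mid\text{the program halts from }(N_1,N_2)=(N,0)\}$$

is a complete recursively enumerable set, and in particular is undecidable. An instruction increments a counter, or tests a counter for zero and decrements it if it is not zero, or halts. The next instruction may depend on the test.

We first execute this program on four real registers $D=(D_0,\dots,D_3)$. At the start of an instruction,

$$D=(0,\ 2^{N_1}S,\ 2^{N_2}S,\ S) \tag{5.1}$$

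for some unit $S>0$. In a *phase*, $D$ moves with constant velocity until a decreasing register reaches zero. We use two operations, each of two phases.

- The velocities $e_0-e_i$ and then $re_i-e_0$ multiply register $i$ by $r$.
- The velocity $e_0-3e_i-2e_3$, for $i\in\{1,2\}$, empties register $i$ first if $N_i=0$, and register 3 first otherwise. The opposite velocity then restores $D$.

An instruction performs its test, if it has one, and then three multiplications. Register 3 is multiplied by 4. Each of registers 1 and 2 is multiplied by 8, 4 or 2, according as its counter rises, stays or falls. This takes at most eight phases and restores (5.1) with unit $4S$.

We obtain a finite set $Q$ of states, an initial state $q_0$, and velocities $\nu_q$ with integer entries in $[-3,8]$. When $\nu_{qi}<0$, let $q[i]$ be the state entered when register $i$ empties. There is also a halting state $*\notin Q$, to which we give the velocity $\nu_*=e$. Note that register $i$ always has positive velocity in state $q[i]$.

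Next we represent state $q$ by $p=e_q\in\mathbb R^{Q\cup\{*\}}$, and register $i$ by $z_i=2^{-D_i}$. Fix smooth functions $\chi,\psi:\mathbb R\to[0,1]$. The first satisfies $\chi(s)=0$ for $s\le1/4$ and $\chi(s)+\chi(1-s)=1$, and has Lipschitz constant at most 3. The second is even, vanishes for $|s|\le1$, and equals 1 for $|s|\ge5/4$. For $t\in[0,1]^{Q\times\{0,1,2,3\}}$, define

$$P(p,z)=\sum_{q\in Q\cup\{*\}}\chi(p_q)\Big[e_q+\sum_{i:\,\nu_{qi}<0}\psi(z_i)(e_{q[i]}-e_q)\Big], \tag{5.2}$$

$$V_i(p,t)=\chi(p_*)+\sum_{q\in Q}\chi(p_q)\Big(\nu_{qi}+\frac{2t_{qi}-1}{10}\Big). \tag{5.3}$$

For $0<\delta\le1/240$, let $B$ be the box in which each $p_q\in[-2\delta,2]$ and $\|z\|\le2^{10}$. Call $(p,z)$ *quiet at* $q$ if $\|p-e_q\|\le2\delta$ and $\|z\|\le1$.

**Lemma 3.** For every $C>0$ there is a positive integer $\bar S$ with the following property. Let $S_0=2^N\bar S$, and let $(p^m,z^m)$ be a finite or infinite sequence with

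$$p^0=e_{q_0},\qquad z^0=\big(1,\ 2^{-2^NS_0},\ 2^{-S_0},\ 2^{-S_0}\big). \tag{5.4}$$

Suppose that, for a fixed $t$ and as long as the sequence has stayed in $B$, each of its steps satisfies:

(i) $\|p^{m+1}-P(p^m,z^m)\|\le\delta$ and $z_i^{m+1}=2^{-W_i^m}z_i^m$, where $\|W^m-V(p^m,t)\|\le1/10$.

(ii) If $|p_*^l|\le2\delta$ for all $l\le m$, and the points with indices $a,\dots,m$ are quiet at $q\in Q$, then

$$\sum_{l=a}^m\|W^l-\nu_q\|\le C\Big(1+\sum_{l=a}^m\|z^l\|\Big).$$

Then the sequence stays in $B$. If $N\notin\mathcal H$, then $|p_*^m|\le\delta$ for all $m$. If $N\in\mathcal H$ and the sequence is infinite, then $p_*^m\ge1-\delta$ for all large $m$.

**Proof:** Put $D_i^m=-\log_2z_i^m$, so that $D^{m+1}=D^m+W^m$. Constants hidden in $O(1)$ depend only on $C$, and $\bar S$ is taken large compared with them. We follow the program for as long as the sequence lasts.

Consider the $j$-th instruction executed, counting from 0, and put $S=4^jS_0$. Assume that at its start $D_0=O(1)$ and the other registers are within one percent of (5.1). Exact execution from such a vector gives the correct test outcome. Since both counters are at most $N+j$ and $2^{N+j}\le S$, it ends each phase with the three nonempty registers between $0.3S$ and $8.1S^2$.

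We show that each actual phase, including the change of state, ends within $O(1)$ of where the exact phase from the same vector would end. An exact phase with a given outcome is a linear map of norm at most 9, and an instruction has at most eight phases. So we may assume inductively that the actual registers are within $O(1)$ of the exact execution. In particular, the phase starts at an index $a$ that is quiet at $q$, with $S/4\le D_i^a\le9S^2$ whenever $\nu_{qi}\le0$.

*The phase.* While $\|z^m\|\le1$, condition (i) keeps the sequence quiet at $q$, and $\|W^m-\nu_q\|\le1/5$. Each register with $\nu_{qi}\ne0$ then moves monotonically by at least $4/5$ per step. Its values $z_i^m$ therefore sum to less than 3, and the phase lasts at most $12S^2$ steps.

While the registers with $\nu_{qi}=0$ stay above $S/8$, their values $z_i^m$ sum to at most $48S^22^{-S/8}\le1$. Then (ii) gives

$$\|D^m-D^a-(m-a)\nu_q\|\le14C. \tag{5.5}$$

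This in turn keeps those registers above $S/8$. By induction, (5.5) holds up to and including the first index $b$ with $\|z^b\|>1$. At that index the least of the decreasing registers lies in $[-3.2,0)$. Hence $b-a$ is within $O(1)$ of the exact duration, and $D^b$ is within $O(1)$ of the exact end point. In particular, only the correct register $i$ has $z_i^b>1$. The other three are large, and remain so during the next 15 steps.

*The change of state.* Let $r=q[i]$. By (i), $p^{b+1}$ is within $\delta$ of the segment $[e_q,e_r]$, and $z_i^{b+1}>2^{4/5}>5/4$. Since $\nu_{ri}>0$, formula (5.2) gives

$$P(p^{b+1},z^{b+1})=\big(\chi(p_q^{b+1})+\chi(p_r^{b+1})\big)e_r,$$

and the coefficient is within $6\delta$ of 1. Thus $\|p^{b+2}-e_r\|\le7\delta$. Also $z_i^{b+2}<2^{10}$, because no step multiplies $z_i$ by more than $2^{3.2}$. In the following steps $p$ is within $\delta$ of $e_r$, and $z_i$ shrinks by a factor of at least $2^{4/5}$ each time. So index $b+15$ is quiet at $r$, and $D^{b+15}=D^b+O(1)$. All these points lie in $B$.

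It follows that the instruction multiplies $D_1,D_2,D_3$ by the correct factors, up to additive errors $O(1)$, and leaves $D_0=O(1)$. The relative errors in (5.1) grow by $O(4^{-j}/S_0)$. Their sum over all $j$ is below one percent, which completes the induction.

Unless the program halts, the $*$-coordinate of $P$ vanishes all along the sequence. If it halts, $p$ stays within $\delta$ of $e_*$ from then on and every $z_i$ decreases. Q.E.D.

## 6. Convergence to Optimality and the Halting Problem

We can now prove the main result.

**Theorem 3.** For every rational $\beta\in(2/3,1)$ there is a problem (P) with rational data that satisfies Assumption A and has a bounded feasible set, a unique optimal solution $x^*$ and a non-optimal vertex $\hat x$, together with a computable sequence of rational feasible points $x^0(N)>0$, such that the following holds. With either (2.2) or (2.3), the iterates started at $x^0(N)$ converge to $x^*$ if $N\in\mathcal H$, and to $\hat x$ if $N\notin\mathcal H$.

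**Proof:** We introduce a variable $v$ whose increase lowers the cost, and a piston that holds $v$ down until the machine halts.

*Step 1. The variable $v$.* Let $s(\cdot)$ solve $\dot s=\phi(r+1/s)$, and consider the map

$$s(0)\mapsto s(288)/\rho. \tag{6.1}$$

For $r=0$ and $s\ge1$ we have $7/144\le\dot s\le20/144$. So (6.1) sends $[1,6]$ into $[15/12,\,46/9]$, and its derivative lies in $(0,20/63]$. Fix $0<\delta\le1/240$ so small that, for $|r|\le60\delta$, the map (6.1) sends $[1,6]$ into $(1,6)$ with derivative in $(0,1/2)$.

Apply Theorem 2 to (5.2)–(5.3) on $Y=B\times\{\|u\|\le1\}$. By symmetry $z_i'$ is odd in $z_i$. So $z_i'/z_i$ extends smoothly to $z_i=0$, and $C^1$ closeness makes it uniformly close to $2^{-V_i}$. For a small enough tolerance we therefore have, on $Y$,

$$\|p'-P(p,z)\|<\delta,\qquad z_i'=2^{-W_i}z_i,\qquad\|W-V(p,t)\|<\tfrac1{10},\qquad\|u'\|<1, \tag{6.2}$$

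with $W$ smooth. We may also assume that at quiet points the derivative of $(p',u')$ with respect to $(p,u)$ has norm less than $1/2$.

Let $J$ be a large integer. Introduce the constraints $v\ge0$ and $v+\sigma\ge0$, with weights 1 and $1/J$, where $\sigma=\ell+30p_*$. For now, let $v$ respond to the motion of $\sigma$ by (4.1), without affecting $y$:

$$\frac{v^+-v}{v}=-\frac{v(\sigma^+-\sigma)}{J(v+\sigma)^2+v^2}. \tag{6.3}$$

Extend the script as follows.

1. Holding the other offsets fixed, move $\ell$ through $2\to3\to2$ a total of $288J$ times. Then raise it in unit steps to a large value.
2. Run the script for $y$.
3. Holding the other offsets fixed, lower $\ell$ to $2/\rho$ in small steps.

In parts 1 and 3, $y$ does not move. In part 1 we have $\sigma\ge2-60\delta\ge7/4$. In part 3 we have $\sigma\ge(2-30\delta)/\rho$, because the $*$-coordinate of $P$ is non-negative. We can thus arrange that $\sigma$ is always positive and changes by at most the fraction $4/7$ per step, and that the number of steps outside the oscillation is independent of $J$.

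By (6.3), $v$ changes by a fraction $O(1/J)$ per step, uniformly in $v>0$. So the steps are gentle for both new constraints. One oscillation changes $\ln v$ by

$$-J^{-1}v\,\phi(30p_*+v)+O(J^{-2}),$$

again uniformly. As $J\to\infty$, the return map of $s=1/v$ therefore tends to (6.1) with $r=30p_*$, in $C^1$ on $[1,6]$. If $p_*\ge0.9$, then $v\phi(30p_*+v)\le2v/(29+v)^3\le2/29^2$, so for large $J$ the script lowers $\ln v$ by less than 1. As $\rho>9$, for large $J$ we obtain

$$\begin{aligned}&|p_*|\le2\delta,\ s\in[1,6]&&\Longrightarrow\quad s'\in(1,6)\ \text{ and }\ |\partial s'/\partial s|<1/2,\\ &p_*\ge0.9&&\Longrightarrow\quad v'/v>2.\end{aligned} \tag{6.4}$$

Fix such a $J$, so large that Theorem 1 applies to the length $L$ of the extended script.

*Step 2. A system that executes the script.* The points $g^0,\dots,g^{L-1}$ are linearly independent, and both they and the offsets shrink by $\rho$ over a period. So each offset sequence is the sequence of values of a linear form at $g^0,\dots,g^L$. Denote these forms by $\ell_j(g)$ and $\ell(g)$. For $\omega>0$, define a symmetric system $\mathcal M$ in $(g,y,v)$, with cost $e^Tg$, as follows.

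| Constraints | Weights |
|---|---|
| those of $\mathcal G$ | as in $\mathcal G$ |
| $\ell_j(g)+a_j^Ty\ge0$ | $\omega w_j$ |
| $v\ge0$ and $v+\ell(g)+30p_*\ge0$ | $\omega^2$ and $\omega^2/J$ |
| auxiliary constraints $v+\sigma_j(g,y)\ge0$ | $\omega^3$ |

The finitely many auxiliary linear forms $\sigma_j$ will be chosen in Step 3. They will be so close to $e^Tg$ that they are positive and change gently along all trajectories considered in this step.

Use $(v^+-v)/v$ as the last unknown in (2.5). Divide the $y$-rows by $\omega$, and multiply the $v$-row by $v/\omega^2$. The coefficients are now polynomials in $\omega$. At $\omega=0$ the equations are block triangular with invertible diagonal blocks: they are the step of $\mathcal G$, then (4.1), then (6.3). In particular, this limit does not depend on the auxiliary constraints.

The variable $v$ enters the coefficients only through $v/(v+\sigma)$ and $1/(v+\sigma)$, for positive forms $\sigma$. These are smooth functions of $v/(1+v)\in[0,1]$. We may therefore treat $v$ as ranging over the compact interval $[0,\infty]$.

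Let $G$ be a small closed $L_2$-ball about $g^0$. By Step 1 and Theorem 1(a), the following hold at $\omega=0$ for every $t$.

**(A)** From $G\times Y\times[0,\infty]$, all $L$ steps are gentle, $g'$ lies in the interior of $G$, and (6.2) and (6.4) hold.

**(B)** For $q\in Q$, let $Z_q$ be the convex set of all $\eta=(g,p,u,s)$ with $g\in G$, $\|p-e_q\|\le2\delta$, $\|u\|\le1$ and $s\in[1,6]$. At $z=0$, the return map sends $Z_q$ into its interior, and its derivative has operator norm less than 1 for a fixed norm $|\cdot|$.

To obtain the norm in (B), note that the derivative is block triangular in $g$, $(p,u)$ and $s$, with uniformly contracting diagonal blocks. A suitably weighted maximum of the three block norms suffices. Both properties consist of strict inequalities on compact sets, so they persist for small $\omega>0$.

*Step 3. Exact rates.* By (B), the return map has a unique fixed point $\eta_q\in Z_q$ with $z=0$, and it depends continuously on $(t,\omega)$. List the $L$ records of each of these periodic orbits.

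At $\omega=0$ this list is separated. Indeed, the $g$-part of the $k$-th point of each orbit is $g^k$. Two parallel points must therefore have the same $k$ and be equal. Their orbits then end at the same point, so they belong to the same $q$. For the same reason, consecutive points are linearly independent.

By Lemma 2(a) and compactness of the cube of parameters $t$, there is a finite symmetric family of auxiliary constraints whose columns span the whole space for every $t$. Choose this family. Then fix $\omega>0$ so small that (A), (B) and the spanning property all hold.

By (5.3) and (6.2), the value of $W_i-\nu_{qi}$ at the fixed point $\eta_q$ is negative when $t_{qi}=0$ and positive when $t_{qi}=1$. By the Poincaré–Miranda theorem [Kul97], continuous functions on a cube, one for each coordinate and of opposite signs on the corresponding two faces, have a common zero. So we can fix $t$ such that

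$$W=\nu_q\ \text{ at the fixed point }\eta_q,\qquad\forall q\in Q. \tag{6.5}$$

Equivalently, the multipliers $\mu_i$ along the $q$-th orbit have product $2^{-\nu_{qi}}$.

*Step 4. The linear program.* Take a copy of $\mathcal C$ in new variables $h$, and put $\tau=e^Th+e^Tg$. Our problem will be

$$\text{Minimize } f=\tau-\kappa v\quad\text{subject to the constraints of }\mathcal C\text{ and }\mathcal M,\text{ and } 1-v\ge0, \tag{6.6}$$

where the last constraint has weight 1.

The constraints $h\ge0$, $g\ge0$ and the walls imply $\|(h,g,y)\|=O(\tau)$. Hence there is a $C_1\ge1$ such that $|\sigma|\le C_1\tau$ on the feasible set, for every constraint of the form $v+\sigma\ge0$. Let $w_{\min}$ and $w_{\rm sum}$ be the least weight and the total weight in (6.6), and fix $0<\theta<\beta\sqrt{w_{\min}/w_{\rm sum}}$. The same $C_1$ and $\theta$ can be used for all data close to the present data. Put $\zeta=\theta/(8C_1)$, and fix $\bar v>1$ with

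$$e^Tg^0+e^Tg\le\zeta\bar v\qquad\forall g\in G. \tag{6.7}$$

Now apply Lemma 2(b) to $\mathcal M$. Replace the recorded points by nearby rational ones, still with each final point equal to $1/\rho$ times the initial one. Replace the multipliers by nearby rational ones, still with products $2^{-\nu_{qi}}$. Replace the irrational constraint coefficients symmetrically by nearby rational ones, and the cost by $e^Tg-\kappa v$ for a small rational $\kappa\in(0,\zeta)$.

If these changes are small enough, the resulting rational system satisfies (B), and satisfies (A) for $v\le\bar v$. It satisfies (6.5) exactly. We use this system as $\mathcal M$ in (6.6).

*Step 5. The iterates.* For a small rational $\varepsilon>0$, independent of $N$, start at

$$(h,g,y,v)=\varepsilon\,\big(g^0,\ g^0,\ (p^0,z^0,0),\ 1/2\big),$$

with $(p^0,z^0)$ as in (5.4). We take $\varepsilon$ so small that the initial cost satisfies $f^0\le(1-\beta)\zeta/2$.

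During period $m$, divide all variables by $\varepsilon_m=\varepsilon\rho^{-m}$. Write $p^m,z^m,v^m,\eta^m$ for the rescaled values at the start of that period. In the rescaled variables, the constraint $1-v\ge0$ adds $\varepsilon_m^2/(1-\varepsilon_mv)^2$ to one diagonal entry of $H$. It thus perturbs the return map of $\mathcal M$ smoothly and symmetrically. For small $\varepsilon$, property (A) still holds for $v\le\bar v$, with the new slack also changing gently.

The matrix $H$ is block diagonal with respect to $h$ and $(g,y,v)$. By Theorem 1(b), as long as the prescribed steps are gentle for the second block, both (2.2) and (2.3) select exactly the prescribed stepsizes. So the algorithm iterates the perturbed return map as long as $(p^m,z^m)\in B$ and $v^m\le\bar v$.

Follow the sequence $(p^m,z^m)$ up to the first $m$ with $v^m>\bar v$, if there is one. Condition (i) of Lemma 3 follows from (6.2). In the situation of condition (ii), (6.4) keeps $1/v^l$ in $[1,6]$, so $\eta^l\in Z_q$ at the quiet indices. By (B), (6.5) and smoothness, there are constants $\theta_0<1$ and $C_2$, independent of $N$, such that

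$$|\eta^{l+1}-\eta_q|\le\theta_0|\eta^l-\eta_q|+C_2(\|z^l\|+\varepsilon_l),$$

$$\|W^l-\nu_q\|\le C_2\big(|\eta^l-\eta_q|+\|z^l\|+\varepsilon_l\big).$$

Summing gives (ii) with a constant $C$ independent of $N$. Take $\bar S$ from Lemma 3. The starting points are then rational and computable from $N$.

If $N\notin\mathcal H$, Lemma 3 and (6.4) give $v^m\le1$ throughout. The rescaled iterates remain bounded, so the iterates converge to the origin.

If $N\in\mathcal H$ and $v^m\le\bar v$ for all $m$, then eventually $p_*^m\ge0.9$. By (6.4), $v^m$ would then double in every period, which is impossible. So $v^m>\bar v$ for some $m$. By (6.7), at that iteration the original variables satisfy

$$f\le\zeta v. \tag{6.8}$$

*Step 6. The limit when $N\in\mathcal H$.* Problem (6.6) has bounded level sets. Its unique optimal solution is $(h,g,y)=0$, $v=1$, with cost $-\kappa$. The origin is a vertex with cost 0, and every other vertex has $v=1$. At a feasible point with $v=1$ and $0<\tau<1/C_1$, no constraint $v+\sigma\ge0$ is active. There $(h,g,y)$ can be scaled up and down, so the point is not a vertex.

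Thus all vertices except the origin and the optimal solution have cost at least $1/C_1-\kappa>f^0$. By Lemma 1, the limit is one of these two points. Suppose it is the origin, so that $f\ge0$ at every iteration.

Consider an iterate $\xi$ satisfying (6.8). If $v>1/2$, then $v^+>(1-\beta)/2$ and $f^+\le f^0$, so (6.8) persists. Now let $v\le1/2$. From (6.8) we have $\tau\le2\zeta v$, and hence $|\sigma|\le\theta v/4$ for each constraint $v+\sigma\ge0$. The $v$-row of (2.5) gives

$$v^+-v\ge-\max_\sigma|\sigma^+-\sigma|\ge-C_1(\tau+\tau^+).$$

If $v^+<v$, then $\tau^+<\tau$ because the cost decreases. So in all cases

$$v^+\ge v-2C_1\tau\ge(1-\theta/2)v. \tag{6.9}$$

Write $\|d\|_H^2=d^TH(\xi)d$. Some slack changes by the fraction $\beta$, so the step $\Delta$ has $\|\Delta\|_H\ge\beta\sqrt{w_{\min}}$. By (2.5) and the Cauchy–Schwarz inequality,

$$f-f^+\ge\|\Delta\|_H\,\frac{|f(d)|}{\|d\|_H}\qquad\forall d\ne0.$$

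For $d=\xi$ we have $\|d\|_H^2\le w_{\rm sum}$. For $d=(0,0,0,v)$ we have $\|d\|_H^2\le4w_{\rm sum}$, since each $v+\sigma\ge v/2$. Therefore

$$f-f^+\ge\theta\max\{f,\ \kappa v/2\}. \tag{6.10}$$

By (6.9) and (6.10), the step multiplies $f/v$ by at most $(1-\theta)/(1-\theta/2)<1$.

Hence (6.8) holds at all later iterations. Since eventually $v\le1/2$, we get $f/v\to0$. But (6.10) and $f^+\ge0$ give $f/v\ge\theta\kappa/2$, a contradiction. The limit is therefore the optimal solution.

Finally, append the constraint $1-f\ge0$, which makes the feasible set bounded. It adds a multiple of $cc^T$ to $H$, and so leaves the direction of $H^{-1}c$ unchanged. Along our trajectories $|f|\le1/8$, so its slack changes by less than the fraction $2/3$ and never determines the step. The trajectories are thus unchanged. Passing to the form (P) as in Section 2 completes the proof. Q.E.D.

## 7. Undecidability and the Onset of Linear Convergence

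Throughout this section $\beta\in(2/3,1)$ is rational, and either (2.2) or (2.3) is used.

**Corollary 1.** For the problem of Theorem 3, the set of rational starting points from which the limit is optimal is a complete recursively enumerable set, and so is undecidable. The same is true of the set of rational problems (P), satisfying Assumption A and $Ae=b$, for which the limit from $x^0=e$ is optimal.

**Proof:** By Lemma 1, the limiting cost is the cost of a vertex. So the limit is optimal if and only if some iterate costs less than every non-optimal vertex. This makes both sets recursively enumerable. Theorem 3 reduces $\mathcal H$ to the first set. Scaling the variables by $(X^0)^{-1}$, which commutes with the algorithm, reduces the first set to the second. Q.E.D.

For the step (2.2) the range of $\beta$ cannot be enlarged, since for $0<\beta\le2/3$ the limit is always optimal under Assumption A [TsM95].

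We turn to the estimation of $\bar k$. It is impossible even for runs that converge to the optimal solution.

**Corollary 2.** For the problem and the starting points of Theorem 3, no total computable function $F$ has either of the following properties:

(a) for every $N\in\mathcal H$, the cost falls below $c^T\hat x$ within $F(N)$ iterations;

(b) for every $N\in\mathcal H$, inequality (2.4) holds with $\bar k=F(N)$.

In particular, no computable function of the encoding length of (P) and $x^0$ bounds $\bar k$.

**Proof:** If $N\notin\mathcal H$, the cost never falls below $c^T\hat x$. Under (a), running $F(N)$ iterations would therefore decide $\mathcal H$. Under (b), compute an integer $l(N)$ with

$$(1-\beta/n)^{l(N)}\,c^T(x^0(N)-x^*)<c^T(\hat x-x^*).$$

Then $F(N)+l(N)$ satisfies (a). The last assertion follows because $x^0(N)$ is computable from $N$. Q.E.D.

## 8. Extensions

Our problem was built in inequality form, where (2.5) is the dual affine-scaling iteration. So Theorem 3 and its corollaries hold for the dual algorithm with the same two steps.

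The result also limits what can be proved about individual runs. Consider any recursively axiomatized theory that proves only true statements of the form "from $x^0(N)$ the cost never falls below $c^T\hat x$". The complement of $\mathcal H$ is not recursively enumerable. Hence for some $N$ this statement is true and the theory does not prove it.

The construction has clear limits. The linear program is very large, we have not estimated its size, and it contains repeated constraints. It is degenerate, as it must be by Dikin's convergence theorem (see [VaL90]). The orbit of $\mathcal C$ is followed exactly, and we do not claim that the failure survives rounding or a perturbation of the starting point. The proof says nothing about steps measured in the $L_2$-norm, or about the size of $\bar k$ when $\beta\le2/3$. It also uses constraints with arbitrary rational coefficients, so it does not determine whether undecidability occurs for the network flow problems studied in [TsL89].
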